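# The Price of Learning the Bottleneck: A Minimax Analysis of the Bottleneck Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning can save data by routing transitions through a few abstract states. For the Bottleneck Simulator of Serban et al. (2018), with $S$ states, $A$ actions and $K$ abstract states, a parameter count suggests a sample complexity of order $SKA$. We determine how far this can be improved when the learner explores from a start state and must predict the return from that state for every policy and every reward function.

Suppose that $A$ is bounded, the accuracy is a small constant, and the effective horizon lies between $2\log_2K$ and $\operatorname{polylog}S$. If the environment factorizes exactly, then up to logarithmic factors the minimax sample complexity is $S+K^2$ when the abstraction is given and $S\sqrt K+K^2$ when it must be learned. If the factorization holds only up to a sufficiently small $\ell_1$ error $\beta$, the second rate becomes $S\sqrt K+K^2+\beta SK$. We assume no separation, balance or reachability, but our learners are not computationally efficient. For unbounded $A$, our bounds for a learned abstraction differ by at most a further factor $\sqrt{\min(A,K)}$.

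## 1 Introduction

A learned simulator lets an agent try out policies and reward functions without returning to the real environment. The obstacle is data. An unstructured simulator that is reliable for all rewards requires order $S^2A$ transitions (Jin et al., 2020).

The Bottleneck Simulator (Serban et al., 2018) addresses this by first predicting one of $K$ abstract states and then drawing a full state from it. Its authors argue that $O(SKA)$ samples then suffice. Their analysis takes the abstraction as given, and they single out learning it as the route to problems with little data.

In this paper we ask whether $SKA$ is the right rate, and what it costs to learn the abstraction. Under the conditions stated in the abstract, the answers are as follows.

| Setting | Sample complexity, up to logarithms |
|---|---|
| Exact factorization, abstraction given | $S+K^2$ |
| Exact factorization, abstraction learned | $S\sqrt K+K^2$ |
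| Small class bias $\beta$, abstraction learned | $S\sqrt K+K^2+\beta SK$ |

For $K=\sqrt S$, the simulator has order $S^{3/2}$ parameters. It costs about $S$ transitions with a given abstraction and $S^{5/4}$ with a learned one.

Hidden partitions have been learned before, either with $K$ held fixed and under regularity assumptions (Jedra et al., 2023), or at a cost proportional to the log-size of a model class (Cheng et al., 2023; Huang & Cheng, 2026). Neither approach identifies the dependence on $K$ in our problem.

The paper makes three contributions. First, we give a learner that pools data to fit an abstraction and then certifies the fit by hypothesis testing. Second, we prove lower bounds against all adaptive learners. Finally, we show that class bias affects the sample complexity as well as the error: an inverse-polylogarithmic class bias already makes $SKA$ optimal for a learned abstraction, up to logarithmic factors.

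## 2 Background

### 2.1 Definitions

We consider a Markov decision process with state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A\ge2$, kernel $P$, start state $s_0$ and discount factor $\gamma\in(0,1)$. The effective horizon is $H=1/(1-\gamma)$. For a reward function $R:\mathcal S\times\mathcal A\to[0,1]$ and a stationary policy $\pi$, the return from $s_0$ is
$$V^\pi_{P,R}=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$

A *bottleneck kernel* has the form
$$P(x\mid s,a)=w(f(x)\mid s,a)\,q(x).$$
The *abstraction* $f$ partitions $\mathcal S$ into at most $K$ classes. Each $w(\cdot\mid s,a)$ is a distribution over classes, and the *decoder* $q\ge0$ sums to one on each class. We write $\mathcal B_K$ for the set of these kernels.

A kernel $P$ has *class bias* at most $\beta$ if some $P^\flat\in\mathcal B_K$ satisfies $\|P(\cdot\mid s,a)-P^\flat(\cdot\mid s,a)\|_1\le\beta$ for all $(s,a)$. This is a reward-independent counterpart of the class bias of Serban et al.

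### 2.2 Learning a Simulator by Interaction

The learner knows $\mathcal S,\mathcal A,s_0,\gamma,K$ and $\beta$. It acts adaptively from $s_0$ and may reset to $s_0$ at any time. After a fixed budget of transitions it outputs a kernel $\hat P$, whose error is
$$\operatorname{err}(\hat P)=\sup_{R,\pi}\big|V^\pi_{P,R}-V^\pi_{\hat P,R}\big|.$$
Planning in $\hat P$ loses at most $2\operatorname{err}(\hat P)$ from $s_0$, for every reward.

The supremum over rewards matters. For one fixed reward, a number of samples nearly linear in $SA$ suffices without any structure (Strehl et al., 2006). Our criterion also differs from that of Serban et al., who take a maximum over all state-action pairs. Interaction cannot control such a maximum, because some states may be unreachable.

## 3 Certified Bottleneck Simulator

### 3.1 Definition

A *row* $u$ is an entry in a list of state-action pairs, with repetitions allowed, and $P_u$ is its next-state distribution. Given an integer $1\le m\le S$, a *bundle* $F$ is a set of at most $m$ rows. A set used as a subscript denotes a sum, as in $P_F=\sum_{u\in F}P_u$.

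In a bottleneck kernel, every next-state distribution lies below $q$, whose total mass is at most $K$. Take $m=\lceil S/K\rceil$ and list each pair $(s,a)$ exactly $\lceil mq(s)\rceil$ times. The list has $O(SA)$ rows, and every state-action distribution below $q$ is a mixture of uniform distributions on bundles. It is therefore enough to predict all bundle sums to within a small multiple of $m$. Individual rows may remain inaccurate.

### 3.2 Learning

The learner keeps a set of active rows and repeats three steps.

1. **Fit.** Sample all active rows and fit one abstraction to the pooled data.
2. **Test.** On fresh samples, test the prediction for every bundle.
3. **Retire.** Keep a maximal disjoint family of failing bundles active, and retire all other rows with their current predictions.

Testing a prediction is cheaper than learning it, but it requires accuracy in a stronger distance than total variation. Lemma 3 shows that the pooled fit has this accuracy on most bundles, so each round retires at least two thirds of the rows. Since $q$ is unknown, the procedure runs once per time step, using the decoder fitted at the previous step.

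## 4 Mathematical Analysis

We give an upper bound and a lower bound. Below, $\Phi$ denotes a fixed polynomial in $H$, $1/\varepsilon$ and $\log(SA/\delta)$.

**Theorem 1.** *Let $1\le K\le S$, $\beta\in[0,1]$ and $\varepsilon,\delta\in(0,1/2)$.*

*(a) There is a learner that uses at most*
$$\Phi\cdot A\big(S\sqrt K+K^2+\beta SK\big)$$
*transitions and, for every $P$ of class bias at most $\beta$, returns $\hat P\in\mathcal B_K$ with $\operatorname{err}(\hat P)\le\varepsilon+\beta H^2$ with probability at least $1-\delta$.*

*(b) If $P\in\mathcal B_K$ and its abstraction is given, then $\Phi\cdot A(S+K^2)$ transitions suffice for error $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Given in Appendix B. ∎

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $16\le K\le S$, $H\ge2\log_2K$ and $\beta\in[0,1]$. Suppose that a learner uses at most $N$ transitions and has error at most $1/100$ with probability at least $0.99$, for every $P$ of class bias at most $\beta$. Then*
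$$N\ge cA(S+K^2)+\frac{c}{\log S}\Big(S\sqrt{KA}+\beta SKA\Big).$$
*The bound $N\ge cA(S+K^2)$ holds even if $\beta=0$ and the abstraction is given.*

*Proof.* Given in Appendix C. ∎

Take $2\log_2K\le H\le\operatorname{polylog}S$, $\varepsilon=1/200$ and $\beta\le1/(200H^2)$. With a given abstraction and $\beta=0$, the theorems match up to logarithms for all $A$. With a learned abstraction, they match whenever $A$ is bounded, or $K\ge S^{2/3}$, or $\beta\ge K^{-1/2}$. The four terms have separate explanations.

**Action Identification ($SA$).** States in one class may have different dynamics, so their actions must be tried separately.

**Abstract Dynamics ($K^2A$).** A policy can choose which class to enter, but it cannot choose the state within that class. Only order $KA$ rows can therefore receive constant probability at a given time step. Each costs about $K$ samples, and errors in the other rows average out.

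**Abstraction Search ($S\sqrt K$ for bounded $A$).** Consider a class of $S/K$ states whose successors look uniform. Some policy on this class may steer the next state into a hidden half of the state space. Detecting this takes order $\sqrt{(S/K)\,S}$ visits, and there are order $K$ classes to check.

**Class Bias ($\beta SKA$).** Small deviations from the factorization can imitate a large one until about $\beta S$ samples have been drawn. The learner must rule out a large deviation in each of order $KA$ places.

## 5 Related Work

**Reward-free learning.** Jin et al. (2020) established the rate $S^2A$ for unstructured episodic models, and Ridel & Cohen (2026) give recent refinements. The tree in our constructions and the $K^2A$ term follow Jin et al. The closest result is that of Jedra et al. (2023), who obtain rates nearly linear in $S$ for block MDPs. They hold $K$ and $A$ fixed, require balanced classes and regular probabilities, and let the dynamics depend on the current state only through its class. Stojanovic et al. (2023) treat low-rank kernels, with optimal rates under homogeneity conditions.

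**Low-rank models.** The reward-free bound of Cheng et al. (2023) and the single-reward bound of Huang & Cheng (2026) are proportional to the log-size of the model class. Here that quantity is already of order $SKA$. Serban et al. contrast hard partitions with general stochastic factorizations. Appendix C shows that the latter need $\Omega(SK)$ transitions, so hard partitions have a polynomial statistical advantage.

**Testing and estimation.** Learning in a strong distance before testing follows Acharya et al. (2015). The confidence dependence in Lemma 2 is that of Diakonikolas et al. (2018). Its capped chi-square distance resembles that of Canonne et al. (2022), whose lower bound we use for the class bias term. Pooling, testing and retiring comes from collaborative learning (Blum et al., 2017). Lemma 3 applies minimum-distance estimation (Yatracos, 1985) to backward probabilities (Du et al., 2019). The search lower bound adapts the square-root threshold of unbalanced bipartite block models (Florescu & Perkins, 2016) to adaptive sampling.

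## 6 Conclusion

For bounded $A$ and polylogarithmic horizons of at least $2\log_2K$, we have determined the cost of a Bottleneck Simulator that is accurate from the start state for all rewards, up to logarithms. Learning the abstraction multiplies the term linear in $S$ by $\sqrt K$, and class bias moves the cost back toward the parameter count. Three questions remain: the gap between $S\sqrt{KA}$ and $SA\sqrt K$, the optimal dependence on $H$ and $\varepsilon$, and whether polynomial-time learners can attain these rates.

## Appendix A: Exploration and Testing Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change between lines. Put $L=C_*\log(SAH/(\varepsilon\delta))$. All sample sizes and list sizes below are polynomial in $S,A,H,1/\varepsilon$ and $L$. We choose the absolute constant $C_*$ last, so that their logarithms, and those of the fixed products of them that occur, are at most $L$.

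"With high probability" means outside events of probability $O(e^{-L})$. The learner meets $O(HL^2)$ such events, whose total probability is at most $\delta$. It aborts if it would exceed its budget.

The first lemma adapts Delayed Q-learning (Strehl et al., 2006) to the decreasing rewards of Zhang et al. (2021). Partition $\mathcal S$ into groups and give each group an integer demand. To *serve* a group is to enter it, let a caller observe the state and make one transition, and then reset. A group is *unmet* while it has been served fewer times than its demand.

**Lemma 1.** *Let the total demand be $N$, and let $T\ge1$ and $\eta\in(0,1)$. There is a procedure using $O(T^2\eta^{-1}(N+SAT^2\eta^{-2}L))$ transitions after which, with high probability, every policy enters an unmet group before time $T$ with probability at most $\eta$. The procedure ignores the caller's transitions, and ignores which state of a group was entered at a service.*

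*Proof.* For $t<T$, maintain values $Q_t(s,a)$, initially $1$. Set $V_T=0$. Set $V_t(s)=1$ if the group of $s$ is unmet, and $V_t(s)=\max_aQ_t(s,a)$ otherwise. At time $t<T$, serve the current group if it is unmet. Otherwise act greedily and record $V_{t+1}(s_{t+1})$ for $(t,s_t,a_t)$. Reset at time $T$.

Let $\xi=\eta/(2T)$ and $B=\lceil4L/\xi^2\rceil$. Whenever a triple completes a new batch of $B$ records, replace $Q_t(s,a)$ at the end of the episode by the minimum of itself and the batch average plus $\xi$. Run $I=\lceil2T(N+SAB)/\eta\rceil$ episodes.

All values decrease over time. Hence the conditional mean of each record is at least $\sum_xP(x\mid s,a)V_{t+1}(x)$, evaluated at the final values. By Azuma's inequality and a union bound over batches, the final $Q_t(s,a)$ is at least this sum with high probability. Backward induction shows that the final $V_0(s_0)$ bounds every policy's probability of entering a group that remains unmet.

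Let $\Sigma_t$ be the sum of the current values $V_t(s_t)$ over the episodes that reach time $t$. Services contribute at most $N$, and first batches at most $SAB$. Any other visit contributes at most the previous batch average plus $\xi$. Thus
$$\Sigma_t\le N+SAB+\Sigma_{t+1}+\xi I.$$
Since $\Sigma_T=0$, the final value satisfies $IV_0(s_0)\le\Sigma_0\le\eta I$. ∎

Conditional on everything the procedure uses, the caller's transitions are therefore independent draws from the requested rows.

**Lemma 2.** *Let $\tau,\ell\ge1$, and let $\lambda,\mu,b$ be nonnegative vectors on $\mathcal S$ with $b\ge\max(2,\tau\mu)$. Let all $X(x)$ and $Y(x)$ be independent Poisson variables with means $\lambda(x)$. With operations taken coordinatewise, define*
$$D=\sum_x\frac{(\lambda-\mu)^2}{\lambda+b},\qquad \phi=1-(1-1/b)^Xe^{\mu/b},\qquad W=\sum_x\phi\,(Y-\mu).$$
*With probability at least $1-2e^{-\ell}$,*
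$$cD-C\xi\le W\le CD+C\xi,\qquad\text{where }\xi=\ell+\sqrt{\ell S}/\tau.$$

*Proof.* Fix a coordinate. Write $\Delta=\lambda-\mu$ and $\kappa=\lambda+b$, and let $D_x=\Delta^2/\kappa$ and $W_x$ be its summands. We have $|\phi|\le2$ and $\mathbb E\phi=1-e^{-\Delta/b}$.

For $u\ge-1$, the ratio $(1-e^{-u})/u$ is within constant factors of $1/(2+u)$. Also $\kappa\le2b+\Delta\le2\kappa$. Hence
$$cD_x\le\mathbb EW_x\le CD_x,\qquad\lambda(\mathbb E\phi)^2\le CD_x.$$

By convexity, $|e^{-u}-e^{-v}|\le2|u-v|/(1+v)$ for $u,v\ge0$. Since $-\log(1-1/b)\in[1/b,2/b]$, viewing $\phi$ as a function of $X$ gives
$$|\phi(X)-\phi(\lambda)|\le\min\{e,\ C|X-\lambda|/\kappa\}.$$
So $\tilde\phi=\phi-\mathbb E\phi$ has variance at most $C\lambda/\kappa^2$. The Poisson bound
$$\Pr(|X-\lambda|\ge v)\le2e^{-v^2/(2(\lambda+v))}\tag{1}$$
shows further that $\tilde\phi$ is sub-Gaussian with variance proxy $C/\kappa$. Thus $\lambda\tilde\phi^2$ has mean at most $C\lambda^2/\kappa^2$ and sub-exponential norm at most $C\lambda/\kappa$. For $|\theta|\le c$ it follows that
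$$\log\mathbb Ee^{2\theta\Delta\tilde\phi}\le C\theta^2D_x,\qquad\log\mathbb Ee^{4\theta^2\lambda\tilde\phi^2}\le C\theta^2\lambda^2/\kappa^2.$$

Given $X$, we have $\log\mathbb E_Ye^{\theta W_x}\le\theta\Delta\phi+\theta^2\lambda\phi^2$. Using $\phi^2\le2\tilde\phi^2+2(\mathbb E\phi)^2$ and Cauchy–Schwarz,
$$\log\mathbb Ee^{\theta(W_x-\mathbb EW_x)}\le C\theta^2(D_x+\lambda^2/\kappa^2)\le C\theta^2(D_x+\tau^{-2}).$$
The last step uses $\lambda^2\le2\mu^2+2\Delta^2$. Summing over $x$ and applying Chernoff's bound gives $|W-\mathbb EW|\le C\sqrt{\ell(D+S/\tau^2)}+C\ell$ with the stated probability. Finally, $C\sqrt{\ell D}\le\frac12\mathbb EW+C'\ell$. ∎

## Appendix B: Theorem 1

### B.1 Fitting

Let $U$ be a list of at most $Mm$ rows, where $M\ge1$ is an integer, and let $n\ge SL/M$. Observe independent Poisson counts $X_u(x)$ with means $\lambda_u(x)=(n/m)P_u(x)$. Put
$$\nu=X_U+L,\qquad\tau=1+SL/n.$$
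A *profile* is a nonnegative matrix $(\rho_u(x))$ with at most $K$ distinct columns and with $\rho_U(x)\le1$ for every $x$. Given a fitted profile $\hat\rho$, define
$$\mu_F=\hat\rho_F\nu,\qquad b_F=L+\tau(\mu_F+\nu/M),\qquad D_F=\sum_x\frac{(\lambda_F-\mu_F)^2}{\lambda_F+b_F}.$$

**Lemma 3.** *Suppose $P$ has class bias at most $\beta$. A profile $\hat\rho$ can be computed from $X$ such that, with high probability, $\|\nu\|_1\le CnM$ and all disjoint, possibly empty bundles $F_1,\dots,F_M$ satisfy*
$$\sum_iD_{F_i}\le CL^2(S+Mm+KM/\tau)+CL\beta nM.\tag{2}$$

*Proof.* Once a family of bundles is fixed, we omit the subscript $F_i$, and unmarked sums run over $(i,x)$. We read $0/0$ as $0$.

**The true profile.** By (1), with high probability every coordinate satisfies
$$c(\lambda_U+L)\le\nu\le C(\lambda_U+L),\qquad(\nu-\lambda_U)^2\le CL\nu.$$
In particular $\|\nu\|_1\le CnM$.

Using the factors of $P^\flat$, let $\rho_u(x)=w(f(x)\mid u)/\sum_{v\in U}w(f(x)\mid v)$. This is a profile, and $P^\flat_u=\rho_uP^\flat_U$. Set $\tilde\lambda_u=\rho_u\lambda_U$ and $\lambda^\circ_u=\rho_u\nu$. Since $\sum_i\rho_{F_i}\le1$, every family satisfies
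$$\sum|\lambda-\tilde\lambda|\le2\beta nM,\qquad\sum\frac{(\tilde\lambda-\lambda^\circ)^2}{\lambda^\circ}\le CSL,\qquad c\tilde\lambda\le\lambda^\circ\le C(\tilde\lambda+L).\tag{3}$$

**The estimator.** A partition of $\mathcal S$ into at most $K$ classes divides $[M]\times\mathcal S$ into blocks $\{i\}\times\text{class}$. A *$p$-pattern* is a function $[M]\times\mathcal S\to[0,1]$ that, for some such partition, is constant on blocks and nonzero on at most $p$ of them.

Let $\Lambda_p=L(S+Mm+p)+\beta nM$. Call a profile $\rho'$ *consistent* if, for every family, every integer $0\le p\le MK$ and every difference $g$ of two $p$-patterns,
$$\Big|\sum g\,(X-\rho'\nu)\Big|\le\frac1{10}\sum g^2\rho'\nu+C_1\Lambda_p.\tag{4}$$
Let $\hat\rho$ be any consistent profile.

We check that $\rho$ is consistent for a suitable absolute $C_1$. For fixed $|g|\le1$ and $0<\theta\le1$,
$$\log\mathbb E\exp\Big(\pm\theta\sum g(X-\lambda)\Big)\le\theta^2\sum g^2\lambda.$$
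There are at most $(M+1)^{Mm}$ families. After rounding values down to multiples of $1/\lceil nM\rceil$, there are at most $K^S(1+MK\lceil nM\rceil)^p$ patterns. Rounding changes the sums by $O(1)$. A union bound therefore gives, with high probability and simultaneously in all cases,
$$\Big|\sum g(X-\lambda)\Big|\le\theta\sum g^2\lambda+CL(S+Mm+p)/\theta.$$
By (3), we have $\sum g^2\lambda\le C\sum g^2\lambda^\circ+2\beta nM$ and
$$\Big|\sum g(\lambda-\lambda^\circ)\Big|\le2\beta nM+\theta\sum g^2\lambda^\circ+CSL/\theta.$$
Taking $\theta$ to be a small constant proves (4) for $\rho$.

**Comparing the profiles.** Large profile values occur on few blocks, so we compare them scale by scale. Let $I_0=[0,1/M]$ and $I_j=[2^{j-1}/M,2^j/M]$ for $1\le j\le\lceil\log_2M\rceil$. Let $\omega_j$ be the length of $I_j$, and put
$$\psi_j(r)=|I_j\cap[0,r]|/\omega_j,\qquad g_j=\psi_j(\rho)-\psi_j(\hat\rho).$$

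Both terms of $g_j$ are $p_j$-patterns with $p_j=\lfloor K/\omega_j\rfloor$. For $j=0$ this allows all blocks. For $j\ge1$, a nonzero value requires the profile to exceed $\omega_j$, which happens for at most $1/\omega_j$ bundles per class.

Moreover, $g_j(\rho-\hat\rho)\ge0$ and $\sum_j\omega_j|g_j|=|\rho-\hat\rho|$. Wherever $g_j\ne0$ we have $\min(\rho,\hat\rho)\le2\omega_j$, and so
$$g_j^2(\rho+\hat\rho)\le g_j^2\big(|\rho-\hat\rho|+4\omega_j\big)\le5g_j(\rho-\hat\rho).$$
Let $G_j=\sum g_j(\rho-\hat\rho)\nu$. Applying (4) to both profiles gives $G_j\le G_j/2+2C_1\Lambda_{p_j}$, so $G_j\le4C_1\Lambda_{p_j}$.

Wherever $g_j\neq0$ we also have $\lambda^\circ+b\ge(\rho+\hat\rho+\tau/M)\nu\ge\max(\omega_j,\tau/M)\,\nu$. Therefore
$$\sum\frac{(\lambda^\circ-\mu)^2}{\lambda^\circ+b}\le\sum_j\min\Big(1,\frac{\omega_jM}{\tau}\Big)G_j.$$
Since $p_j\omega_j\le K$ and there are $O(L)$ scales, this is at most the right side of (2).

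**Returning to $\lambda$.** As $b\ge\mu$, the function $t\mapsto(t-\mu)^2/(t+b)$ is $3$-Lipschitz on $[0,\infty)$. Replacing $\lambda$ by $\tilde\lambda$ in $\sum_iD_{F_i}$ thus costs at most $6\beta nM$. Since $b\ge L$, the last inequality in (3) gives
$$\frac{(\tilde\lambda-\mu)^2}{\tilde\lambda+b}\le C\frac{(\lambda^\circ-\mu)^2}{\lambda^\circ+b}+C\frac{(\tilde\lambda-\lambda^\circ)^2}{\lambda^\circ}.$$
Summing and using (3) proves (2). ∎

### B.2 Certification

**Lemma 4.** *Suppose $P$ has class bias at most $\beta$. Let $\alpha\in(0,1)$, and let a list have at most $M_0m$ rows, where $M_0$ is an integer. There is a procedure making at most $L$ calls to Lemma 1, with single states as groups and total demand at most*
$$CL^3\alpha^{-4}\Big(S\sqrt{M_0}+M_0\big(\sqrt{mS}+K+\beta S\big)\Big).$$
*It discards only rows whose state is left unmet in some call. For the other rows it returns vectors $\tilde P_u$ such that, with high probability, every bundle of them satisfies $\|P_F-\tilde P_F\|_1\le C_2L\alpha m$, where $C_2$ is an absolute constant.*

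*Proof.* Let $C_0$ be a large absolute constant. If $\beta>\alpha^2/(C_0L)$, request $\lceil CLS/(m\alpha^2)\rceil$ samples per row and return the empirical distributions. Hoeffding's inequality, with a union bound over at most $e^{mL}$ bundles and $2^S$ sets of states, gives the accuracy. The demand is within the stated bound. Now assume $\beta\le\alpha^2/(C_0L)$.

**One round.** Initially all rows are active. If $r$ rows are active, put $M=\lceil r/m\rceil$ and
$$n=C_0L^2\alpha^{-2}\big(S/\sqrt M+\sqrt{mS}+K+\beta S\big).$$
Request $\lceil Cn/m\rceil$ samples of each active row, and discard the rows at unmet states. Since $n/m\ge L$, these samples suffice with high probability to form three independent samples of Poisson size with mean $n/m$ per row.

Apply Lemma 3 to the first sample. From the other two, compute the statistic $W_F$ of Lemma 2 for every bundle, using $\mu_F$, $b_F$ and $\ell=2mL$. With high probability its conclusion holds for all bundles.

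Set $\Gamma=\alpha^2n/\tau$. The choice of $n$ and the inequality $n/\tau\ge\frac12\min(n,n^2/(SL))$ give
$$L^2(S/M+m)\le\frac{2\Gamma}{C_0},\qquad\frac{L^2(\sqrt{mS}+K)}{\tau}\le\frac{\Gamma}{C_0},\qquad L\beta n\le\frac{2\Gamma}{C_0}.$$
So $\xi\le C\Gamma/C_0$ in Lemma 2, and the right side of (2) is at most $CM\Gamma/C_0$. Say that $F$ *fails* if $W_F>\Gamma$. For large $C_0$, failing bundles have $D_F\ge c\Gamma$, and all others have $D_F\le C\Gamma$.

**Progress.** Take a maximal family of disjoint failing bundles, of size $J$. By (2), $\min(J,M)\le CM/C_0$, so $J\le M/4$ for large $C_0$. Keep their rows active, and retire the others with $\tilde P_u=(m/n)\hat\rho_u\nu$. If $J\ge1$, then $M\ge4$ and $Jm\le r/3$. There are thus at most $L$ rounds, each of demand $O(Mn)$.

**Accuracy.** By maximality, no bundle $F$ of rows retired in this round fails. Let $\chi=\|\lambda_F-\mu_F\|_1$, so that $\|\mu_F\|_1\le n+\chi$. Cauchy–Schwarz gives
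$$\chi^2\le D_F\|\lambda_F+b_F\|_1\le C\Gamma\tau(n+\chi)=C\alpha^2n(n+\chi).$$
Hence $\chi\le C\alpha n$, which means $\|P_F-\tilde P_F\|_1\le C\alpha m$. An arbitrary bundle of retired rows splits into at most $L$ such bundles. ∎

### B.3 Proof of Theorem 1(a)

Put $T=\lceil H\log(4H/\varepsilon)\rceil$, $m=\lceil S/K\rceil$ and $\zeta=\varepsilon/(4H^2)$. Use $\alpha=\zeta/(C_2L)$ and $\eta=\zeta/L$. Let $q_0$ be the point mass at $s_0$.

At stage $t=0,\dots,T-1$, form a list $U_t$ with $\lceil mq_t(s)\rceil$ copies of each $(s,a)$. Since $\|q_t\|_1\le K$, it has at most $A(mK+S)\le2AKm$ rows. Apply Lemma 4 to it.

Then choose $\hat P_t\in\mathcal B_K$ whose bundle sums are within $(\zeta+\beta)m$ of the estimates, for all bundles of undiscarded rows in each of $U_0,\dots,U_t$. The kernel $P^\flat$ qualifies. Let $q_{t+1}$ be the decoder of $\hat P_t$. The output is $\hat P=\hat P_{T-1}$. Substituting $M_0=2AK$ and $m\le2S/K$ into Lemmas 4 and 1 gives the stated budget.

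Let $\mathcal N_t$ be the set of states left unmet in some call of stage $t$. Consider a subprobability vector $y$ on state-action pairs that vanishes at the states of $\mathcal N_t$ and satisfies $y(s,a)\le q_t(s)$. Spread each $y(s,a)$ equally over its copies. This gives a point of the polytope $\{0\le y_u\le1/m,\ \sum_uy_u\le1\}$ on the undiscarded rows. Its vertices are the vectors $\mathbf 1_F/m$ for bundles $F$. By convexity,
$$\|yP-y\hat P_t\|_1\le2\zeta+\beta,\qquad\|yP-y\hat P\|_1\le2\zeta+\beta.\tag{5}$$

Fix $\pi$, and let $d_t$ and $\hat d_t$ be its state distributions under $P$ and $\hat P$. Define $v_0=q_0$ and
$$y_t(s,a)=v_t(s)\,\pi(a\mid s)\,\mathbf 1[s\notin\mathcal N_t],\qquad v_{t+1}=\min\big(y_tP,\ y_t\hat P,\ y_t\hat P_t\big).$$
Every row of $\hat P_t$ lies below $q_{t+1}$, so induction gives $v_t\le\min(d_t,\hat d_t,q_t)$.

Passing from $v_t$ to $y_t$ loses mass at most $d_t(\mathcal N_t)\le L\eta=\zeta$. The three vectors in the minimum have equal mass, so by (5) the minimum loses at most a further $2\zeta+\beta$. Thus $\operatorname{TV}(d_t,\hat d_t)\le t(3\zeta+\beta)$ for $t\le T$, and
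$$\operatorname{err}(\hat P)\le H^2(3\zeta+\beta)+\gamma^TH\le\varepsilon+\beta H^2.\qquad∎$$

### B.4 Proof of Theorem 1(b)

Keep $T$ and $\zeta$. Make $s_0$ a class of its own, which preserves the factorization with at most $K+1$ classes. For a class $z$ of size $S_z$, let $n_z=\lceil CL(S_z+K)/\zeta^2\rceil$. Apply Lemma 1 with $\eta=\zeta$, the classes as groups, and demands $An_z$. The total demand is $O(L\zeta^{-2}A(S+K^2))$.

Use each action $n_z$ times in class $z$. If its demand is met, we obtain for each action $a$ independent pairs $(s,z')$, where $s$ is drawn from $q$ on $z$ and $z'\sim w(\cdot\mid s,a)$.

For a deterministic rule $\pi$ on $z$ and a set $E$ of classes, define
$$w_{z,\pi}(E)=\sum_{s\in z}q(s)\,w(E\mid s,\pi(s)).$$
The number of samples with $a=\pi(s)$ and $z'\in E$ is a sum of independent Bernoulli variables, with mean $n_zw_{z,\pi}(E)\le n_z$. Bernstein's inequality and a union bound over $A^{S_z}2^{K+1}$ choices give estimates of all $w_{z,\pi}(E)$ within $\zeta$, with high probability. The empirical decoder on $z$ is likewise within $\zeta$ in total variation.

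Output any factors $(\hat w,\hat q)$ within $\zeta$ of all these estimates. On met classes, the decoder and every $w_{z,\pi}$ are then accurate to $2\zeta$ in total variation. Convexity extends this to randomized rules.

Under $\pi$, the classes form a Markov chain with rows $w_{z,\pi}$, and the state given its class follows the decoder. Coupling the two chains until they differ or enter an unmet class gives $\operatorname{TV}(d_t,\hat d_t)\le\zeta+2\zeta(t+1)$ for $t<T$. The error is at most $3\zeta H^2+\gamma^TH\le\varepsilon$. ∎

## Appendix C: Theorem 2

### C.1 The Common Construction

Let $k$ be the power of two with $K/16<k\le K/8$, unless stated otherwise. The start state leads to the root of a complete binary tree with $k$ leaves. At internal nodes, one action goes left and all others go right. Each leaf is a class of $m$ *sources* with a uniform decoder.

Sources lead to *targets* $(i,\pm1)$, $i\in[y]$. All remaining states form a sink class. From a target or a sink state, the next state is uniform on the sink class. We always have $km\le S/4$ and $2y\le S/2$, so the states fit. At least $K/2$ classes remain available for the targets.

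Only the source rows are unknown. An episode thus provides at most one *query*: the learner picks a leaf, sees a random source, picks an action and sees a target.

For a leaf $z$ and a deterministic rule $\pi$, let $p_{z,\pi}=\frac1m\sum_{s\in z}P(\cdot\mid s,\pi(s))$. For a set $E$ of targets, give reward $1$ on $E$ and on the pairs $(s,\pi(s))$ with $s\in z$, and $0$ elsewhere. With $h=1+\log_2k$, the optimal return is
$$\gamma^h\big(1+\gamma p_{z,\pi}(E)\big).$$
The horizon assumption gives $\gamma^{h+1}\ge1/2$. So a successful learner estimates all the numbers $p_{z,\pi}(E)$ within $1/50$.

We prove the four terms separately. The theorem follows because their maximum is at least their average.

### C.2 Abstract Dynamics

Take $m=1$ and $y=\lfloor K/4\rfloor$, with each target in its own known class. Each of the $kA$ source rows is uniform on $\{(i,t_i):i\in[y]\}$, for its own independent uniform sign vector $t$.

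Suppose $N\le kAy/4$. With probability at least $1/2$, a uniformly chosen row is queried at most $y/2$ times. Given the transcript, at least $y/2$ of its signs are then still uniform. Any two sign vectors compatible with the learner's estimates differ in at most $y/25$ places. The true vector is therefore compatible with conditional probability at most $1/2$, and the learner fails with probability at least $1/4$. Hence $N\ge cK^2A$.

### C.3 Action Identification

Take $k=1$, $m=\lfloor S/4\rfloor$ and $y=1$, with the two targets in separate known classes. At each source, an independent uniform *good* action leads to $(1,+1)$, and the others lead to $(1,-1)$. On success, the rule $\hat\pi$ with the largest estimated probability of $(1,+1)$ is good at a fraction at least $0.96$ of the sources.

Count $\hat\pi(s)$ as a final try at $s$. The good action is among the first $\lfloor A/2\rfloor$ distinct actions tried with probability at most $1/2$. Otherwise, $\hat\pi(s)$ can be good only if $s$ received at least $\lfloor A/2\rfloor\ge A/3$ queries. Thus $0.99\cdot0.96\le1/2+3N/(mA)$, and $N\ge cSA$.

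### C.4 Abstraction Search

Take $m=\lfloor S/(4k)\rfloor$ and $y=\lfloor S/4\rfloor$. In the *null* model, every source row is uniform on the targets. Form $\lfloor A/2\rfloor$ disjoint pairs of actions, and label the members of each pair $\pm1$. A *site* is a leaf together with an action pair. There are $M=k\lfloor A/2\rfloor$ sites.

By averaging and Markov's inequality, some site has the following property under the null. With probability at least $0.9$, it receives at most $n=20N/M$ queries and its leaf receives at most $20N/k$. By Chernoff's bound, with probability at least $0.9$, no source appears more than $b=C(N/S+\log S)$ times in the first $20N/k$ visits to that leaf. Fix this site.

**The alternative.** Draw independent uniform signs $\sigma_s$ for the sources and $t_i$ for $i\in[y]$. At the site, the action with label $a$ at source $s$ leads to $(i,a\sigma_st_i)$, with $i$ uniform. All other rows are unchanged.

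This kernel lies in $\mathcal B_K$, with target classes $E=\{(i,t_i):i\in[y]\}$ and its complement. The rule $\pi(s)=\sigma_s$ reaches $E$ with probability $1$. Under the null, every rule reaches every set of $y$ targets with probability $1/2$. The learner therefore distinguishes the null from the random alternative, and their transcript laws are at total variation distance at least $0.98$.

**The likelihood ratio.** Each query at the site adds an edge $(s,i)$ to a bipartite multigraph. Let $\chi_e$ be the product of the action label and the observed sign on edge $e$. The likelihood ratio of a transcript is
$$\mathbb E_{\sigma,t}\prod_{e=(s,i)}(1+\chi_e\sigma_st_i).$$
If the multigraph has no cycle, every nonempty set of edges has a vertex of degree one. All nonconstant terms in the expansion then have mean zero, and the ratio is $1$. So the total variation distance is at most the null probability of a cycle.

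**Counting cycles.** Suppose there are at most $n$ edges and every source has degree at most $b$. A cycle through $r\ge1$ sources uses two edges at each. Describe each such pair by the creation number of its earlier edge, the position of the later edge among the subsequent edges at that source, and an orientation. There are at most $(2nb)^r$ descriptions.

A fixed description requires $2r$ distinct edges to form $r$ disjoint pairs with equal target indices. Whether a new edge is one of those described is determined before its index is drawn, and that index is uniform on $[y]$. The later edge of each pair thus matches the earlier one with conditional probability $1/y$. The description is realized with probability at most $y^{-r}$.

If $nb\le y/22$, the null probability of a cycle is at most $0.2+\sum_{r\ge1}11^{-r}=0.3$, a contradiction. Hence $(N/M)(N/S+\log S)\ge cS$, which gives
$$N\ge c\min\big(S\sqrt M,\ SM/\log S\big)\ge c'S\sqrt{KA}/\log S.$$

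### C.5 Class Bias

We use the tolerant uniformity testing bound of Canonne et al. (2022, Theorem 1.1 and Corollary 3.2), in the following special case.

*There are absolute constants $c,\beta_0>0$ such that the following holds for $\beta\le\beta_0$. Let $u$ be uniform on $n$ points. Distinguishing $\|p-u\|_1\le\beta$ from $\|p-u\|_1\ge1/2$ with success probability $4/5$ requires at least $c\beta n/\log n$ independent samples of $p$.*

Call these two cases *close* and *far*. By monotonicity in $\beta$, we may assume $\beta\le\min(\beta_0,1/10)$. We may also assume $\beta K\ge C_3\log S$ for a large constant $C_3$, since otherwise C.3 gives the desired bound.

Use the sizes from C.4. Let all sources of a leaf share one target distribution per action, giving $kA$ *arms*.

Suppose one arm has an arbitrary distribution $p$ and all others are close. Put the targets with $p(x)\le\beta/(8y)$ in one class, and group the others so that $p$ varies by a factor of at most $1+\beta/2$ within each class. This takes at most $C\beta^{-1}\log S\le K/2$ classes. Averaging $p$ within classes moves it by at most $\beta$ in $\ell_1$, and $u$ is constant on classes. The model therefore has class bias at most $\beta$.

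Fix a finitely supported prior on close distributions, and test an unknown $p$ as follows. Place $p$ on a uniformly random arm, draw the other arms independently from the prior, and simulate the learner. Reject if it requests more than $20N/(kA)$ samples of $p$. Reject also if its estimate for that arm differs from $u(E)$ by more than $1/8$ on some set $E$.

Every far $p$ is rejected with probability at least $0.99$. If $p$ is drawn from the prior, the position of its arm is independent of the model. Markov's inequality then bounds the probability of too many requests by $0.05$, so the test accepts with probability at least $0.94$.

The randomized tests on $\lfloor20N/(kA)\rfloor$ samples that reject every far $p$ with probability at least $0.99$ form a compact convex set. By the minimax theorem, one of them accepts every close $p$ with probability at least $0.94$. The quoted bound now gives $N\ge c\beta SKA/\log S$. ∎

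### C.6 Stochastic Factorizations

Repeat C.2 with $y=\lfloor S/4\rfloor$, letting all actions at a source share one sign vector. The same argument gives $N>ky/4=\Omega(SK)$. The kernel has at most $3k\le K$ distinct rows, so it is a product of two stochastic matrices with inner dimension at most $K$. The requirement that each state belong to one class therefore cannot be dropped from Theorem 1(a).
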